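# The Isotropic Entanglement Slider Beyond Four Moments for Long Spin Chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Movassagh and Edelman showed that the kurtosis of a spin chain with generic interactions lies between those of an isotropic and a classical approximation. We prove the same ordering for every function with a convex second derivative, once the chain is longer than a threshold that depends only on the spin dimension. This covers all even moments and the mean partition function at every temperature. The threshold is not made explicit. The local terms are i.i.d., real or complex, with Haar eigenvectors and any eigenvalue law with a finite third moment. The classical bound follows from a trace inequality of Kumar and Meka; the isotropic bound is new. For chains of every length, we also show that the interpolation fitted to the fourth moment reproduces the fifth, when it is finite.

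## I. A slider for the whole spectrum (not only the kurtosis).

We compare the density of states of a quantum spin system with the two approximations on which Isotropic Entanglement (IE) is built [1,2]. Take, for example, a chain with independent Wishart terms on its bonds, and write $H=A+B$ for its odd and even parts. There are four expected eigenvalue distributions.

- *Quantum*, $\nu^q$: that of $A+B$.
- *Classical*, $\nu^c$: a random eigenvalue of $A$ plus an independently chosen one of $B$.
- *Isotropic*, $\nu^{iso}$: that of $A+QBQ^*$, with $Q$ Haar distributed on the whole Hilbert space.
- *IE*: $\nu^{IE}=p\,\nu^c+(1-p)\,\nu^{iso}$, with $p$ fitted to the fourth moment of $\nu^q$.

All four share three moments. The Slider Theorem of [1] states that $\int x^4d\nu^{iso}\le\int x^4d\nu^q\le\int x^4d\nu^c$, and that $p\to1$ for long chains.

We show that 1) for long chains $x^4$ may be replaced by any $f$ with convex $f''$, and no other $C^4$ function works for all laws, 2) the length required depends neither on $f$ nor on the law of the local eigenvalues, and 3) at every length IE matches five moments, provided they are finite.

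## II. Physical consequences and the model.

The functions allowed include $x^{2j}$, $e^{-x/T}$ and $(x-t)_+^3$. In a long chain, the two approximations therefore bracket the mean partition function at every temperature, and the weighted spectral tail beyond every energy $t$.

The Gaussian limit of the density of states [4,5] describes the center of the spectrum but gives no such bounds. The later development of IE in [3] again rests on the fourth moment. Heinävaara [6] identified $f^{(4)}\ge0$ as the exact condition under which free convolution lies below classical convolution. Kumar and Meka [7] proved a finite-dimensional trace inequality which places both $\nu^{iso}$ and $\nu^q$ below $\nu^c$ for these functions. Neither work compares $\nu^{iso}$ with $\nu^q$, which requires a lower bound for the quantum system. To our knowledge that comparison was known only through degree four. Questions about higher moments and other lattices were raised in [2, Sec. VIII].

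Consider $N$ spins of dimension $d\ge2$, real ($\beta=1$) or complex ($\beta=2$). Fix $L\ge2$, and put $n=d^N$ and $D=d^L$. A *two-layer* Hamiltonian is

$$H=A+B,\qquad A=\sum_{i\in\text{odds}}h_i,\qquad B=\sum_{j\in\text{evens}}h_j,$$

where each term acts on $L$ sites and the terms within a layer have disjoint supports. Let $k\ge1$ be the number of terms in the smaller layer. The chain has $L=2$ and $k=\lfloor (N-1)/2\rfloor$. Even rings and two staggered layers of plaquettes are other examples.

Each term is $h_i=Q_i\Lambda_iQ_i^*$, with $Q_i$ Haar orthogonal or unitary of size $D$ and $\Lambda_i$ real diagonal. All these matrices are independent, and the $\Lambda_i$ are identically distributed within each layer. The global $Q$ has the same $\beta$.

We write $\tau$ for the normalized trace. Constants $c,C>0$ depend only on $d$ and $L$, and may change from line to line.

## III. The slider theorems.

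Call $f\in C^2(\mathbb R)$ *4-convex* if $f''$ is convex.

**(The Functional Slider Theorem)** There is $k_0=k_0(d,L)$ such that, if $k\ge k_0$ and the local eigenvalues have finite third moments, then every 4-convex $f$ satisfies

$$\int f\,d\nu^{iso}\le\int f\,d\nu^{q}\le\int f\,d\nu^{c}.\tag{1}$$

Conversely, fix a geometry with $k\ge k_0$. If $f\in C^4$ satisfies the left inequality for all bounded laws of the local eigenvalues, then $f^{(4)}\ge0$.

A 4-convex function is bounded below by a cubic, so the integrals exist in $(-\infty,\infty]$.

**(The Matching Five Moments Theorem)** For every $k\ge1$ there is a number $p$, depending only on the geometry, $d$ and $\beta$, with $0\le 1-p\le C/k$, such that $\nu^q$ and $p\nu^c+(1-p)\nu^{iso}$ have the same first five moments whenever the local eigenvalues have finite fifth moments. For the chain it is the $p$ of [1].

*Fixing the spectra.* It suffices to prove both theorems conditionally on the two unordered lists of local spectra. These are then deterministic, and their *arrangement* within each layer is uniformly random. Two given terms from different layers overlap with probability at most $L/k$. After a shift, every term is traceless.

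Let $z_i$ be independent, uniformly chosen eigenvalues of the $h_i$, and put $s_i=\|h_i\|$ and $\sigma_i^2=\mathbb Ez_i^2$. Let $X$ and $Y$ be the sums of the $z_i$ over the odds and the evens, with variances $\sigma_A^2$ and $\sigma_B^2$. Then $S=X+Y$ has law $\nu^c$. In the isotropic model we write $B$ for $QBQ^*$.

We use the following result [7, Theorem 9]. If Hermitian matrices $M,M'$ have eigenvalues $\lambda_i,\lambda'_j$ and orthonormal eigenvectors $v_i,v'_j$, and $f$ is 4-convex, then

$$\operatorname{Tr}f(M+M')\le\sum_{i,j}|\langle v_i,v'_j\rangle|^2f(\lambda_i+\lambda'_j).\tag{2}$$

In the isotropic model, and in the quantum model for each arrangement, the mean of $\varphi(B)$ is a scalar matrix. Hence

$$\mathbb E\,\tau\big(g(A)\varphi(B)\big)=\mathbb Eg(X)\,\mathbb E\varphi(Y),$$

which is the Departure Theorem of [2]. It gives the matching of three moments. With (2), it places both $\nu^q$ and $\nu^{iso}$ below $\nu^c$ on 4-convex functions.

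*Proof of the Matching Five Moments Theorem.* We polarize the symmetry argument of [2]. In the isotropic model let $g_1,g_2$ be functions of $A$, and $\varphi_1,\varphi_2$ functions of $B$. Then

$$\mathbb E\,\tau\big(g_1g_2\varphi_1\varphi_2-\tfrac12g_1\varphi_1g_2\varphi_2-\tfrac12g_2\varphi_1g_1\varphi_2\big)=\vartheta\operatorname{Cov}(g_1(X),g_2(X))\operatorname{Cov}(\varphi_1(Y),\varphi_2(Y)).\tag{3}$$

Indeed, the left side is bilinear in the eigenvalue vectors of $g_1,g_2$, is invariant under permuting both, and vanishes if either is constant. The same holds for $\varphi_1,\varphi_2$. Rank-one projections give

$$\vartheta=\frac{\beta n^2}{(n-1)(\beta n+2)},$$

which exceeds $1/2$ and tends to $1$.

The same argument applies to two local terms $h_i,h_j$ from different layers. It gives a constant $\vartheta_{ij}\in[0,C]$ that depends only on their positions and vanishes unless they overlap.

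Now expand the moments $m_4^q,m_5^q$ in local terms. A word in which some term occurs exactly once has mean zero. So for a fixed arrangement, with $i$ odd and $j$ even,

$$m_4^c-m_4^q=2\sum_{i,j}\vartheta_{ij}\sigma_i^2\sigma_j^2,\qquad m_5^c-m_5^q=5\sum_{i,j}\vartheta_{ij}\big(\sigma_j^2\,\mathbb Ez_i^3+\sigma_i^2\,\mathbb Ez_j^3\big).\tag{4}$$

Averaging over arrangements replaces each $\vartheta_{ij}$ by its mean $\bar\vartheta\le C/k$. By (3), the isotropic differences are the same sums with $\vartheta$ in place of $\vartheta_{ij}$. Thus $p=1-\bar\vartheta/\vartheta$ works for all polynomials of degree at most five. This class is unaffected by our shift. ∎

The converse in the Functional Slider Theorem follows. Take $H=x+\epsilon H_0$, where $H_0$ has fixed nonzero traceless local spectra. With the variances of $H_0$,

$$\int f\,d(\nu^q-\nu^{iso})=\tfrac1{12}\,p\,\vartheta\,\sigma_A^2\sigma_B^2\,f^{(4)}(x)\,\epsilon^4+o(\epsilon^4),$$

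and $p>0$ for large $k$.

*Reduction to one family of functions.* Put

$$f_t(x)=(x-t)_+^3,\qquad K^\bullet(t)=\int f_t\,d\nu^\bullet,\qquad K_Z(t)=\mathbb Ef_t(Z).$$

On a compact interval, a 4-convex function is a uniform limit of cubics plus positive combinations of the $f_t$. Also $f_t(x)=(x-t)^3+f_{-t}(-x)$, and we may replace $H$ by $-H$. It therefore remains to prove

$$K^{iso}(t)\le K^q(t)\qquad\text{for all }t\ge0.\tag{5}$$

We assume $\sigma_A,\sigma_B>0$, since otherwise the models coincide. For $t$ in the bulk we prove more, namely an analogue of $p\to1$.

**(The Bulk Theorem)** In this setting, if $t\ge0$ and $\mathbb P(S>t)\ge\varepsilon>0$, then

$$K^c(t)-K^q(t)\le C(d,L,\varepsilon)\,k^{-1/2}\,\big(K^c(t)-K^{iso}(t)\big).$$

Section V proves this, and Section VI treats the remaining $t$.

## IV. Classical sums.

Let $Z=\sum z_i$ be any sum of independent centered variables, each uniform on a list of $D$ numbers, with $s_i=\max|z_i|$. Since $s_i^2/D\le\sigma_i^2\le s_i^2$, we have $\mathbb EZ^4\le C\sigma_Z^4$. The Hölder and Paley–Zygmund inequalities give

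$$\mathbb P(Z\ge c\sigma_Z)\ge c,\qquad \mathbb P(Z\le-c\sigma_Z)\ge c.\tag{6}$$

We use Cramér's tilt by $e^{\theta Z}$, where $\theta=\infty$ means conditioning on $Z=\max Z$. Under it $z_i$ has mean $\mu_i(\theta)$ and relative entropy $I_i(\theta)$, both nondecreasing in $\theta$.

For $u>0$ let $\theta_Z(u)$ solve $\sum I_i=u$, with $\theta_Z(u)=\infty$ if there is no finite solution. Put $J_Z(u)=\sum\mu_i(\theta_Z(u))$. By the Gibbs variational principle, $J_Z(u)$ is the largest mean of $Z$ under a law of relative entropy at most $u$. It is concave, with slope $1/\theta_Z(u)$.

**(The Tilting Lemma)**

(a) $I_i(\theta)\ge c\min(\theta^2s_i^2,1)$ and $0\le\mu_i(\theta)\le\min(\theta s_i^2,s_i)$. Hence $\mu_i^2\le Cs_i^2I_i$.

(b) $\mathbb P(Z>J_Z(u))\le e^{-u}$ and $\mathbb P(Z\ge J_Z(u))\ge e^{-u-C\sqrt u-C}$.

(c) With $\theta=\theta_Z(u)$, $\;K_Z(J_Z(u)-3/\theta)\le(3/\theta)^3e^{-u}$.

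*Proof.* The cases with infinite tilt are immediate. We have $\mu_i'=\operatorname{Var}_\theta z_i\le s_i^2$ and $I_i'=\theta\operatorname{Var}_\theta z_i$. Moreover $\operatorname{Var}_\theta z_i\ge cs_i^2$ when $\theta s_i\le1$. This gives (a).

At $\theta=\theta_Z(u)$ we have $\mathbb Ee^{\theta(Z-J_Z(u))}=e^{-u}$. This gives the first half of (b). It also gives (c), because $x_+^3\le(3/(e\theta))^3e^{\theta x}$.

A value at distance $x$ below $\max z_i$ has tilted probability at most $e^{-\theta x}$ per occurrence in the list. Thus $\theta^2\operatorname{Var}_\theta z_i\le C\min(\theta^2s_i^2,1)\le CI_i$. Take $C_1$ large, solve $v-C_1\sqrt v=u$, and tilt by $\theta=\theta_Z(v)$. By Chebyshev's inequality, $|Z-J_Z(v)|\le C_1\sqrt v/\theta$ with tilted probability at least $1/2$. On this event $Z\ge J_Z(u)$ by concavity, and the tilted density is at most $e^{v+C_1\sqrt v}$. This completes (b). ∎

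We also use Jensen's inequality in the following form. Deleting an independent centered term, or shrinking its coefficient, lowers $\mathbb Ef(Z)$ and $\mathbb E\tau f(H)$ for every convex $f$.

## V. The bulk.

Constants in this section may depend on $\varepsilon$. Write $f=f_t$. Rescale so that $\mathbb E(S-t)_+=1$, and exchange the layers if necessary so that $\sigma_B\le\sigma_A$. Since $t\ge0$, we have $\sigma_A\ge c$. With $w=\min(\sigma_B^2,1)$, the Bulk Theorem follows from

$$K^c(t)-K^q(t)\le Cw/\sqrt k,\qquad K^c(t)-K^{iso}(t)\ge cw.\tag{7}$$

*Few terms are large.* Let $u=1+\log(1/\varepsilon)$. By part (b) of the Tilting Lemma, $t<J_S(u)\le J_S(u+1)\le t+C$. Concavity gives $\theta_S(u+1)\ge c$, and then (a) gives $\sum\min(s_i^2,1)\le C$.

Call a term *large* if $s_i>1$, and *small* otherwise. There are at most $C$ large terms. The small ones have $\sum s_i^2\le C$, and the small evens have $\sum s_j^2\le Cw$. If some even term is large, then $w\ge1/D$.

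The large terms are all maximal with probability at least $c$. Since $\mathbb E(S-t)_+=1$, their maximal sum is at most $t+C$. Hoeffding's lemma for the small terms now yields

$$\mathbb Ee^{2(S-t)}\le C,\quad\text{and hence}\quad K^c(t)\le C,\quad\mathbb P(S\ge t+\tfrac12)\ge c.\tag{8}$$

*The quantum gap is small.* Arrangements in which two large terms overlap have probability at most $Cw/k$. By (8) they contribute at most $Cw/k$ to the gap. In any other arrangement, delete all terms that overlap a large one. This lowers the quantum value.

To bound the classical loss, let $S'$ be a partial sum not containing $z_i$. Taylor's formula and $\mathbb P(z_i=\max z_i)\ge1/D$ give

$$\mathbb Ef(S'+z_i)-\mathbb Ef(S')\le\tfrac12\sigma_i^2\,\mathbb Ef''(S'+\max z_i)\le\tfrac D2\sigma_i^2\,\mathbb Ef''(S)=3D\sigma_i^2 .$$

Each small term is deleted with probability at most $C/k$, and odds are deleted only if $w\ge1/D$. The mean classical loss is therefore at most $Cw/k$.

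The large terms now overlap nothing, so they enter both models as independent classical summands. It suffices to bound $\sup g$, where $g(s)\ge0$ is $K^c(s)-K^q(s)$ for the remaining small terms in the given arrangement. Taylor's formula and (4) give

$$\int g=\tfrac14(m_4^c-m_4^q)\le C\sum_{\substack{i,j\text{ small}\\ \text{overlapping}}}s_i^2s_j^2,$$

whose mean over arrangements is at most $Cw/k$.

Both $f_s'(x)$ and $3x^2-f_s'(x)$ are convex. In either model, adding the small evens therefore raises the mean of $f'_s$ by an amount between $0$ and three times their variance. So $|g'|\le Cw$, and hence $(\sup g)^2\le Cw\int g$. Averaging proves the first half of (7).

*The isotropic gap is not small.* The idea is that (2) can be improved by splitting $H$ differently. Let $\varphi(y)=\sqrt w\,\mathbf 1(y\ge y_0)$, with $y_0$ chosen below, and put $M=\varphi(B)$. Apply (2) to $A+\eta M$ and $B-\eta M$. By Laplace inversion, with $z=1+i\omega$,

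$$K^{iso}(t)\le\Phi(\eta):=\frac3\pi\int_{\mathbb R} z^{-4}e^{-zt}\,\mathbb E\,\tau\big(e^{z(A+\eta M)}e^{z(B-\eta M)}\big)\,d\omega,\qquad\Phi(0)=K^c(t).$$

For $|\eta|\le1$, Duhamel's formula and Hölder's inequality bound the second derivative of the trace by

$$C|z|^2\|M\|^2\big(\tau(e^{2A})\,\tau(e^{2B})\big)^{1/2}.$$

Thus $|\Phi''|\le Cw$ by (8). It suffices to show $\Phi'(0)\le-cw$, and then take $\eta$ to be a small constant.

The derivative of the trace at $0$ is

$$z\int_0^1\tau\big(e^{szA}Me^{(1-s)zA}e^{zB}\big)\,ds-z\,\tau\big(e^{zA}Me^{zB}\big).$$

Symmetrize under $s\leftrightarrow1-s$ and apply (3), extended by complex linearity. With $X'$ an independent copy of $X$, we obtain

$$\Phi'(0)=-\vartheta\operatorname{Cov}(\varphi(Y),\psi(Y)),\qquad\psi(y)=\mathbb Ef'(X+y)-\int_0^1\mathbb Ef'\big(sX+(1-s)X'+y\big)\,ds .$$

Put $\xi=X+y-t$ and $\xi'=t-X'-y$. Direct integration gives

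$$\psi'(y)=6\,\mathbb E\Big[\frac{\xi\xi'}{\xi+\xi'};\ \xi,\xi'>0\Big]\ge0 .$$

By (6) and (8), there are upper quantiles $x^+,y^+\ge0$ with $x^++y^+\ge t+\frac12$ and $\mathbb P(X\ge x^+),\mathbb P(Y\ge y^+)\ge c$. Let $x^-=-c\sigma_A$ and $y^-=-c\sigma_B$ be as in (6). For a small constant $\kappa$, the intervals

$$[x^-+\kappa,\ x^+-2\kappa]\qquad\text{and}\qquad[y^-+\kappa\sqrt w,\ y^+]$$

are nonempty and their sum contains $[0,t]$. Choose $y_0$ in the second with $t-y_0$ in the first.

For $y\in[y_0-\kappa\sqrt w,y_0]$, the event $\{X\ge x^+,X'\le x^-\}$ forces $\xi,\xi'\ge\kappa$. So $\psi'\ge c$ on this interval. Each of the events $Y\ge y_0$ and $Y\le y_0-\kappa\sqrt w$ has probability at least $c$. Since $\varphi$ and $\psi$ are nondecreasing, $\operatorname{Cov}(\varphi(Y),\psi(Y))\ge cw$. This proves (7) and the Bulk Theorem. ∎

## VI. The tails.

Here $o(1)$ refers to $k\to\infty$. Given an integer $1\le m\le k^{1/4}$, call the $m$ terms of largest norm in each layer *leading*, and the others *trailing*. Write $X=X^\sharp+X^\flat$ and $Y=Y^\sharp+Y^\flat$ accordingly. This splitting is familiar from Rademacher sums [8]. The event $\Omega$ that no two leading terms overlap has probability at least $1-Lm^2/k$.

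**(The Minorant Lemma)** There are $c_0=c_0(d,L)\in(0,1]$ and $0\le\zeta=o(1)$ such that, uniformly in $t$ and the spectra,

$$K^q\ge K_{X+c_0Y},\qquad K^q\ge(1-o(1))K_Z,\qquad Z=X^\sharp+(1-\zeta)X^\flat+Y^\sharp+c_0Y^\flat .$$

The same holds with the layers exchanged.

*Proof.* Fix an arrangement and a convex $f$. Then $\tau f(H)$ is at least the average of $f(\langle\Psi,H\Psi\rangle)$ over the product eigenbasis of $A$. For a uniformly chosen basis vector,

$$\langle\Psi,H\Psi\rangle=X+\sum_j\xi_j,\qquad \xi_j=\operatorname{Tr}(h_j\varrho_j),$$

where $\varrho_j$ is the reduced state of $\Psi$ on the support of the even term $h_j$. By Haar invariance, $\Psi$ is independent of $X$. Given $\Psi$, the $\xi_j$ are independent and centered.

Let $e_j=\mathbb E[(\xi_j)_+\mid\Psi]$. Averaging $\xi_j$ on $\{\xi_j>0\}$ and on its complement gives a centered two-point variable whose values enclose $[-e_j,e_j]$. So $\xi_j$ dominates $(e_j/s_j)z_j$ on convex functions. By Jensen's inequality we may further replace $e_j$ by $\mathbb Ee_j$.

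Only finitely many laws of $\varrho_j$ can occur, and none is concentrated on the scalar matrix. If $\varrho_j$ is not scalar and $h_j\neq0$, then $\xi_j$ is not almost surely zero. Compactness of the normalized spectra gives $\mathbb Ee_j\ge2c_0s_j$. Hence $\mathbb E\tau f(H)\ge\mathbb Ef(X+2c_0Y)$, which implies the first claim.

On $\Omega$, delete the trailing terms that overlap a leading one. The leading terms become classical summands, and we apply the preceding bound to the rest. Given $\Omega$, all trailing terms of a layer are deleted with the same probability, which is $o(1)$. Jensen's inequality over the arrangement gives the second claim. ∎

In the isotropic model, fix eigenbases of $A$ and $B$ in decreasing order of eigenvalue, the second rotating with $Q$. Let $P_r$ and $R_r$ project on their first $r$ vectors. Let $G$ be the event that

$$\|P_r(R_j-j/n)P_r\|\le C_0\sqrt{r/n}\qquad\text{for all } j\text{ and all }r\ge\sqrt n,\tag{9}$$

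together with the same bounds with $P$ and $R$ exchanged.

For a fixed unit vector $v$, concentration on the sphere gives $\mathbb P(|\langle v,R_jv\rangle-j/n|>x)\le2e^{-cnx^2}$. A $\frac14$-net of the unit sphere in the range of $P_r$ needs at most $9^{2r}$ points [10]. So for large $C_0$,

$$\mathbb P(G^c)\le2n^2e^{-\sqrt n}.\tag{10}$$

**(The Rare Rotation Lemma)** Uniformly in the spectra and in $t<\max S$, we have $K^q(t)>0$ and

$$\mathbb E[\tau f_t(H^{iso});G^c]=o(1)\,K^q(t).$$

*Proof.* Put $g=\max S-t$. Take $m=\lfloor k^{1/4}\rfloor$ and one arrangement in $\Omega$. Let $s_*$ be the largest value of $\min(s_i,s_j)$ over overlapping pairs, or $0$ if there are none. The terms with $s_i>s_*$ have disjoint supports.

Fix a one-site unit vector $e$, and put $\epsilon=c\min(1,g/(Ns_*))$. With probability at least $(c\epsilon)^{2DN}$, every term has a top eigenvector within $\epsilon$ of $e^{\otimes L}$. Take the product of these eigenvectors over the terms with $s_i>s_*$, and put $e$ on the other sites. In this state each remaining term falls short of its maximum by at most $Cs_*\epsilon$, so $\lambda_{\max}(H)\ge t+g/2$. Including the probability of the arrangement and the factor $1/n$,

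$$K^q(t)\ge g^3(N+s_*/g)^{-CN}.\tag{11}$$

Since $\tau f_t(H^{iso})\le g^3$, (10) and (11) settle the case $s_*/g\le N$.

Otherwise consider the pair attaining $s_*$. One of its terms is trailing. So one layer, say the odds, has $m$ terms of norm at least $s_*$, and the other layer has at least one. Let $P$ project on the subspace where none of these $m$ odds takes its minimum value, and define $R$ likewise for the one even term. Then

$$\tau(P)\le(1-1/D)^m=o(1),\qquad\tau(R)\le1-1/D,$$

$$\max S-H^{iso}\ge s_*(1-P)+s_*(1-R).$$

If $\lambda_{\max}(H^{iso})>t$, some unit vector is within $\epsilon_1=\sqrt{g/s_*}<N^{-1/2}$ of both ranges. Then some point of an $\epsilon_1$-net of the unit sphere in the range of $P$ is within $4\epsilon_1$ of the range of $R$.

The net has $(3/\epsilon_1)^{o(n)}$ points. For each point the squared distance has a Beta law, and the probability is at most $C^n\epsilon_1^{n/D}$. Thus $\mathbb P(\lambda_{\max}(H^{iso})>t)\le(g/s_*)^{n/(4D)}$ for large $k$. Comparison with (11) finishes the proof. ∎

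*Proof of the Functional Slider Theorem.* Suppose (5) fails along a sequence of systems with $k\to\infty$, at points $t\ge0$. Then $t<\max S$, and the Bulk Theorem forces $\mathbb P(S>t)\to0$. We first show that one layer must be negligible next to the other, and then rule that out too.

*Step 1: the depth of $t$ in the tail.* Let

$$\ell(s)=\mathbb E[\tau f_s(H^{iso});G]^{1/3},$$

a convex function of $s$. By the last lemma and the failure of (5),

$$\ell(t)^3\ge(1-o(1))K^q(t)>0.\tag{12}$$

Hölder's inequality gives $0<-\ell'(t)\le1$. Write $-\ell'(t)=e^{-u/3}$, and put

$$\rho=t+e^{u/3}\ell(t)=\min_s\big(s+e^{u/3}\ell(s)\big).\tag{13}$$

Such minima are the higher moment risk measures of [9]. Since $\ell^3\le K_S$, part (c) of the Tilting Lemma gives $t<\rho\le J_S(u+1)$. Part (b) then forces $u\to\infty$.

Also $\mathbb P(S=\max S)\to0$. We may therefore choose $u_0\to\infty$ and $m\le k^{1/4}$ with

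$$u_0=o(m),\qquad m=o(u),\qquad\mathbb P(S=\max S)<e^{-2u_0}.$$

Set

$$a=J_X(u),\quad a_0=J_X(u_0),\quad b=J_Y(u),\quad b_0=J_Y(u_0).$$

Exchanging the layers if necessary, assume $\alpha:=a-a_0\ge b-b_0$. The last condition on $u_0$ ensures $\alpha>0$. By concavity, $1/\theta_X(u)$ and $1/\theta_Y(u)$ are at most $\alpha/(u-u_0)$. So (c) gives

$$K_X(a)+K_Y(b)=o(\alpha^3)\,e^{-u}.\tag{14}$$

From now on $r=\lceil e^{-u_0}n\rceil\ge\sqrt n$, $P=P_r$, and $\delta=C_0\sqrt{r/n}\to0$. By (b), $A\le a_0$ on the range of $P^\perp=1-P$.

*Step 2: upper bounds for $\rho$.* For $0\le y\le b$ and $R=\mathbf 1(B>y)$,

$$H^{iso}\le a_0+y+\alpha P+(b-y)R+(A-a)_++(B-b)_+ .$$

For $x,x'\ge0$ we have

$$\|xP+x'R\|\le\max(x,x')+\|PR\|\min(x,x'),$$

as one sees by bounding the blocks of the Gram operator of $(\sqrt xP,\sqrt{x'}R)$. On $G$, (9) gives $\|PR\|^2\le\mathbb P(Y>y)+\delta$.

Let $s$ be the resulting deterministic bound on $a_0+y+\alpha P+(b-y)R$. Monotonicity of eigenvalues and the Schatten triangle inequality give $\ell(s)\le K_X(a)^{1/3}+K_Y(b)^{1/3}$. By (13) and (14), $\rho\le s+o(\alpha)$. Take $y=b_0$, where $\mathbb P(Y>y)\to0$, and then $y=0$, where (6) applies:

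$$\rho\le a+b_0+o(\alpha),\qquad\rho\le a+b-c\min(\alpha,b)+o(\alpha).\tag{15}$$

*Step 3: a lower bound.* Let $Z$ be as in the Minorant Lemma. By (12), $K_Z(t)\le8\ell(t)^3$. Choose $u'=u-C\sqrt u$ so that the lower bound in (b) at $u'$ is at least $64e^{-u}$. Then

$$J_Z(u')\le t+\tfrac14e^{u/3}K_Z(t)^{1/3}\le\tfrac12(t+\rho).\tag{16}$$

We claim that for each fixed small $\kappa\ge0$,

$$J_Z(u')\ge a+b_0+c_0\kappa(b-b_0)-C\kappa^2\alpha-o(\alpha).\tag{17}$$

To prove it we construct a product law of entropy at most $u'$ with this mean. Note first that if a layer has entropy at most $2u_0$ at tilt $\theta$, then (a) and $u_0=o(m)$ give

$$\max_{\text{trailing}}\theta s_i=o(1),\qquad\sum_{\text{trailing}}s_i^2\le Cu_0/\theta^2.\tag{18}$$

For $\theta=\infty$ this means that the trailing terms vanish.

Put the leading evens at their maxima, at entropy cost at most $m\log D$. For a trailing even term, let $\mu_j^0$ and $\mu_j$ be its means at the tilts $\theta_Y(u_0)$ and $\theta_Y(u)$. Set $\mu_j^*=\mu^0_j/c_0+\kappa\mu_j$. By (a) and (18), $\mu_j^*\le s_j/D$.

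Hence $1+\mu_j^*z_j/\sigma_j^2$ is a probability density. It gives $z_j$ mean $\mu^*_j$, at entropy cost at most $(\mu_j^*)^2/\sigma_j^2$. By (a) these costs total at most $C(u_0+\kappa^2u)$. The mean of $Y^\sharp+c_0Y^\flat$ is now

$$\max Y^\sharp+\sum\mu_j^0+c_0\kappa\sum\mu_j\ge(1-c_0\kappa)b_0+c_0\kappa\,b .$$

Spend the remaining entropy, at least $(1-C\kappa^2-o(1))u$, on tilting $X$. By concavity its mean is at least $a-(C\kappa^2+o(1))\alpha$.

It remains to control the loss from the factor $1-\zeta$. Let $\theta_1=\theta_X(2u_0)$. Concavity gives $u_0/\theta_1\le\alpha$, so by (18),

$$\sum_{\text{trailing odds}}s_i^2\le C\alpha^2/u_0=o(\alpha^2),\tag{19}$$

and the mean of $X^\flat$ at $\theta_1$ is at most $Cu_0/\theta_1\le C\alpha$. Raising the entropy to any level up to $u$ adds at most $\alpha$ to this mean. The loss is thus $O(\zeta\alpha)=o(\alpha)$, and (17) follows.

Combine (16), (17) and $t\le\rho$ with the first bound in (15). As $\kappa$ is arbitrarily small, $b-b_0=o(\alpha)$. Taking $\kappa=0$ shows that both $\rho$ and $t$ equal $a+b_0+o(\alpha)$. The second bound in (15) then gives $\min(\alpha,b)=o(\alpha)$. Finally $\sigma:=\sigma_B\le Cb$, by (6) and (b). In summary,

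$$b=o(\alpha),\qquad\sigma=o(\alpha),\qquad t=a+o(\alpha).\tag{20}$$

*Step 4: compressing the weak layer.* Write $f=f_t$ and $\eta=\alpha/4$. Let $B_1$ be $B$ clamped to $[-\eta,\eta]$, and let $B_2=(B-\eta)_+$, so that $B\le B_1+B_2$. Define $\varphi$ by

$$\varphi(B)=B_1+B_1^2/(2\eta)+2B_2 .$$

It is nondecreasing, with $|\varphi(y)|\le2|y|$ and $0\le\varphi(y)-y\le y^2/(2\eta)$. We have

$$PB_1P^\perp+P^\perp B_1P\le PB_1^2P/(2\eta)+2\eta P^\perp,\qquad B_2\le2PB_2P+2P^\perp B_2P^\perp .$$

Since $a_0+3\eta\le t$ eventually,

$$H^{iso}\le P(A+\varphi(B))P+P^\perp(t+2B_2)P^\perp .$$

Let $V$ be a uniformly chosen eigenvalue of $P\varphi(B)P$ on the range of $P$, independent of $X$. Let $G'\supseteq G$ be the event that (9) holds for our $r$ and all $j$. Both $G'$ and the law of $B$ are invariant under rotations of the range of $P$. Apply (2) to the first block and average over these rotations. As $f\ge0$,

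$$\mathbb E[\tau f(H^{iso});G']\le\mathbb E[f(X+V);G']+8K_Y(\eta),\tag{21}$$

and the same holds without the restriction to $G'$.

Define

$$F(y)=\mathbb E[f(X+y)-f(X)-yf'(X)]\ge0,\qquad\Delta=\mathbb EF(c_0Y).$$

The Minorant Lemma gives $\Delta\le K^q(t)-K_X(t)$. We show that

$$\text{(i) }\mathbb E[F(V);G']\le o(1)\Delta,\qquad\text{(ii) }\mathbb EV\,\mathbb Ef'(X)\le o(1)\Delta,\qquad\text{(iii) }K_Y(\eta)\le o(1)\Delta .$$

Write $F(y)=\frac12F''(0)y^2+F_3(y)$. Since $F'''$ is nonnegative and nondecreasing, $F_3\le0$ on the negative axis. On the positive axis $F_3$ is convex and nondecreasing, with $F_3(\epsilon y)\le\epsilon^3F_3(y)$ for $0\le\epsilon\le1$. From $\Delta\ge\mathbb EF(c_0Y_+)$, (6) and Jensen's inequality,

$$\Delta\ge c\sigma^2F''(0),\qquad\Delta\ge\mathbb EF_3(c_0Y_+),\qquad\Delta\ge F(c\sigma)\ge F_3(c\sigma).\tag{22}$$

*Proof of (i).* We have $0\le\mathbb EV=\mathbb E\varphi(Y)\le\sigma^2/(2\eta)=o(\sigma)$. Formula (3) holds for any $g_1,g_2$ diagonal in the eigenbasis of $A$. With $g_1=g_2=P$ it gives

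$$\mathbb EV^2=(\mathbb E\varphi(Y))^2+\big(1-\vartheta(1-r/n)\big)\operatorname{Var}\varphi(Y)=o(\sigma^2).$$

This handles the quadratic part of $F$.

For $x\ge0$, let $M$ be $\varphi(B)$ clamped to $[-\sigma/\sqrt\delta,x]$. Since $\mathbb E\varphi(Y)^2\le4\sigma^2$, we have $\tau(M)\le\sigma^2/(2\eta)+\sqrt\delta\,\sigma$. Also $M$ is a scalar plus a positive combination of the $R_j$ of total weight at most $x+\sigma/\sqrt\delta$. So on $G'$,

$$PMP\le\epsilon\sigma+\delta x,\qquad\epsilon=\sigma/(2\eta)+2\sqrt\delta\to0 .$$

The matrix $\varphi(B)-M$ has at most $n\,\mathbb P(2Y>x)$ positive eigenvalues. By interlacing,

$$\mathbb P(V>\epsilon\sigma+\delta x;\,G')\le(n/r)\,\mathbb P(2Y>x).$$

Using (22) and $n/r=C_0^2/\delta^2$,

$$\mathbb E[F_3(V);G']\le F_3(2\epsilon\sigma)+\frac nr\,\mathbb EF_3(4\delta Y_+)\le C(\epsilon^3+\delta)\Delta .$$

*Proof of (ii).* By (22) and the bound on $\mathbb EV$, it suffices to show that $\mathbb E(X-t)_+^2\le o(\alpha)\,\mathbb E(X-t)_+$.

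Start from $X^\sharp$ and add the trailing odds one at a time. Condition on the first time the sum exceeds $t$, and on the path up to that time. We have $\max X^\sharp\le J_X(m\log D)\le a$. So by (19) and (20), the overshoot $x$ is $o(\alpha)$. The remaining sum $X''$ is centered, with standard deviation $\sigma''=o(\alpha)$. Now

$$\mathbb E(x+X'')_+^2\le x^2+\sigma''^2,\qquad\mathbb E(x+X'')_+\ge\max(x,c\sigma''),$$

the latter by Jensen's inequality and (6). This proves (ii).

*Proof of (iii).* Stop the partial sums of $Y$ when they first exceed $\eta/2$. Each step is at most $C\sigma\le\eta/4$, and the remaining sum is nonnegative with probability at least $c$. Since $b\le\eta/4$, (14) gives

$$K_Y(\eta)\le C\,\mathbb P(Y>\eta/2)\,K_Y(\eta/4)\le o(\alpha^3)\,e^{-u}\,\mathbb P(Y>\eta/2).$$

On the other hand, $X\ge J_X(u')\ge t-o(\alpha)$ with probability at least $e^{-u}$. Hence $F(c_0\eta/2)\ge c\alpha^3e^{-u}$, and so $\Delta\ge c\alpha^3e^{-u}\,\mathbb P(Y>\eta/2)$. This proves (iii).

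*Step 5: the contradiction.* If $t\ge\max X$, then $F(y)=\mathbb Ef(X+y)$. By (21), (i) and (iii), $\ell(t)^3\le o(1)\Delta\le o(1)K^q(t)$. This contradicts (12).

If $g=\max X-t>0$, then $F(y)\le3y^2(g+|y|)$ for all $y$, and $F(y)\ge(3gy^2+y^3)/n$ for $y\ge0$. Since $|V|\le2\|B\|\le C\sqrt N\sigma$, (22) gives $F(V)\le CN^{3/2}n\,\Delta$. By (10), estimate (i) then holds without the restriction to $G'$. The unrestricted form of (21) now gives

$$K^{iso}(t)\le K_X(t)+\mathbb EV\,\mathbb Ef'(X)+\mathbb EF(V)+8K_Y(\eta)\le K_X(t)+o(1)\Delta\le K^q(t),$$

contrary to our assumption. This proves (5), and with it (1). ∎

## VII. Outlook.

For $k\ge k_0$, every 4-convex $f$ with finite classical mean has its own slider position $p(f)\in[0,1]$. The error of IE on such an $f$ is at most $\max(p,1-p)\int f\,d(\nu^c-\nu^{iso})$, a bound that involves only the two approximations.

Our argument gives no numerical value of $k_0$, and we do not know whether the left inequality in (1) can fail for short chains. It concerns whole moments, so the ordering of individual alternating traces proposed in [2] is not settled here. Other values of $\beta$, and Hamiltonians that need more than two layers, also remain to be treated.
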